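\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Bounded depth is costly for monotone neural networks,\\ whatever the activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks with non-negative weights in which each neuron may use its own,
arbitrary, non-decreasing activation. Such networks interpolate any $n$ monotone data points
in the plane with $O(\log n)$ neurons. Our first result shows that no fixed depth comes close:
for every $L$, some planar data sets require $\exp((\log n)^{\Omega_L(1)})$ neurons at depth $L$.
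Thus no choice of activations makes the constant-depth construction of Mikulincer and Reichman
polylogarithmic in size. Our second result separates consecutive depths. For every $L\ge3$ we
give data in $\RR^{L+2}$ which are interpolated by $O(L^2)$ neurons at depth $L+1$, while the
optimal size at depth $L$ is $\exp(\Theta_L((\log n)^{1/(L-1)}))$.
\end{abstract}

\section{Introduction}
The simplest way to guarantee that a neural network computes a monotone function is to forbid
negative weights. We ask how this restriction changes the role of depth.

Write $[x]_j$ for the $j^{\mathrm{th}}$ coordinate of $x\in\RR^d$, and $x\le x'$ when
$[x]_j\le[x']_j$ for all $j$. A data set $(x_i,y_i)_{i\in[n]}$ is \emph{monotone} if
$x_i\le x_j$ implies $y_i\le y_j$. A network of \emph{depth} $L$ has $L-1$ hidden layers and an
affine output, and its \emph{width} is the size of its largest hidden layer. It is
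\emph{monotone} if its weights are non-negative and its activations are non-decreasing.

Mikulincer and Reichman \cite{MR} proved that every monotone data set is interpolated by a
monotone threshold network of depth $4$ with $(d+2)n$ neurons. The earlier approximation scheme
of Daniels and Velikova \cite{DV} had depth $d+1$. It is also shown in \cite{MR} that $\Omega(n)$
threshold neurons are necessary, and the study of other activations is proposed there. That
lower bound rests on the fact that a threshold takes only two values. It leaves open how much
could be saved, at constant depth, by choosing better activations.

To cover every such choice at once, from now on \emph{each neuron may have its own
non-decreasing activation, which may be discontinuous and may depend on the data}. If even one
weight could be negative, interpolation in this model would be trivial. One would project the
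points injectively to a line and write the labels as a difference of two increasing functions,
using two neurons. For the approximation of continuous functions, Maiorov and Pinkus \cite{MP},
building on Kolmogorov's superposition theorem \cite{K}, showed that depth $3$ and $O(d)$ neurons
suffice with signed weights and one special increasing sigmoid. We prove that with non-negative
weights no such collapse occurs at any depth.

\subsection{Our contributions}
\paragraph{Bounded depth in the plane}
General activations do help monotone networks. The following bound adapts the simulation of
monotone real gates by Hrube\v{s} and Pudl\'ak \cite{HP}. We include a proof, but the idea is theirs.

\begin{lemma}\label{lem:deep}
For every integer $b\ge1$, every monotone data set of $n$ points in $\RR^2$ is interpolated by a
monotone network of depth $2b+2$ and width $\lceil n^{1/b}\rceil+2$. In particular, width $4$ and
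depth $O(\log n)$ suffice.
\end{lemma}

One might hope to combine this logarithmic size with the constant depth of \cite{MR}. Our first
main result rules this out. Put $\beta_L=1/(2^{L-1}-1)$.

\begin{theorem}\label{thm:plane}
For every $L\ge2$ there is $c>0$ such that, for all large $n$, some monotone data set of at most
$n$ points in $\RR^2$ has the following property. Every monotone network of depth $L$ which
interpolates it has width at least
\[
\exp\big(c(\log n)^{\beta_L}\big).
\]
\end{theorem}

In terms of the size $S=O(\log n)$ of the deep network, the cost of depth $L$ is
$\exp(S^{\Omega_L(1)})$. The dimension cannot be lowered, as one neuron suffices on the line. For
approximation, a single function is hard for all depths.

\begin{theorem}\label{thm:approx}
There is a monotone $1$-Lipschitz function $f:[0,1]^2\to\RR$ with the following property. For
every $L\ge2$ there is $c>0$ such that, for all small $\eps$, a monotone network $N$ of depth $L$
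with $\|N-f\|_\infty\le\eps$ has width at least $\exp(c(\log\frac1\eps)^{\beta_L})$. With
unrestricted depth, $O(\log\frac1\eps)$ neurons suffice.
\end{theorem}

\paragraph{The value of one more layer}
With one additional input per layer, the exponent improves to $1/(L-1)$, and the hard data become
easy as soon as a single layer is added. This is our second main result.

\begin{theorem}\label{thm:hier}
For every $L\ge3$ there are $c,C>0$ such that, for all large $n$, some monotone data set of at
most $n$ points in $\RR^{L+2}$ satisfies the following.
\begin{enumerate}
\item Every interpolating monotone network of depth $L$ has width at least
$\exp(c(\log n)^{1/(L-1)})$.
\item For some increasing piecewise linear $\sigma_1,\dots,\sigma_L$, the data are interpolated by
\begin{equation}\label{eq:comb}
\sigma_L\big(\cdots\sigma_2(\sigma_1([x]_1+[x]_2)+[x]_3)\cdots+[x]_{L+1}\big)+[x]_{L+2},
\end{equation}
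and hence by a monotone network of depth $L+1$ and width $L+1$.
\item Some interpolating monotone network of depth $L$ has width at most
$\exp(C(\log n)^{1/(L-1)})$.
\end{enumerate}
\end{theorem}

For example, some data in $\RR^6$ need $\exp(\Omega((\log n)^{1/3}))$ neurons at depth $4$, and
only $14$ hidden neurons at depth $5$. We count neurons, not parameters: the activations in our
upper bounds have many pieces. The lower bounds hold even though such activations are free.

Both lower bounds come from one observation. If a sum of monotone functions barely changes
between two \emph{comparable} points, then none of its summands changes much. We join each data
point to a fixed increasing chain by a short zigzag of comparable points with nearly the same
label. This forces one summand to order a substantial part of the data by itself, which removes a
layer. A product construction then allows us to repeat the argument on that part.

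\section{Related work}
Sartor, Sinigaglia and Susto \cite{SSS} extended the depth-$4$ interpolation theorem of \cite{MR}
to a broad class of saturating activations. Monotone networks with trainable activations are used
under the name of monotone Kolmogorov--Arnold networks; see \cite{KBF}. Our lower bounds apply to
all of these.

Among depth separations, the closest to Theorem~\ref{thm:hier} is the hierarchy for monotone
threshold circuits, due to Yao \cite{Y} and, in sharp form, to H{\aa}stad and Goldmann \cite{HG}.
We share with these works the plan of defining the hard instance recursively and removing one
layer at a time. There the gates output bits and the number of inputs grows. Here the dimension is
fixed, and a single wire can encode the entire data point. Telgarsky's separation \cite{T} holds
in fixed dimension, but it counts oscillations and needs semi-algebraic gates. Bakaev, Brunck,
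Hertrich, Reichman and Yehudayoff \cite{BBHRY} prove depth lower bounds for monotone ReLU networks
through the polyhedral structure of that activation. We know of no published depth separation in
fixed dimension which allows arbitrary monotone activations.

Arbitrary monotone gates of bounded fan-in appear in the monotone real circuits of Pudl\'ak
\cite{P}. Hrube\v{s} and Pudl\'ak \cite{HP} showed that, in a circuit on $N$ Boolean inputs,
$k$-ary gates can be replaced by unary gates and addition at the cost of a factor $O(N^{k-1})$.
Lower bounds for that model do not give Theorem~\ref{thm:plane}, since a planar monotone data set
is interpolated by a single binary gate.

\section{Preliminaries and notation}
We write $[k]=\{1,\dots,k\}$, and $\log$ is the natural logarithm. The letter $\phi$ always
denotes a non-decreasing function $\RR\to\RR$.

Fix an integer $s\ge1$. We define classes of monotone functions on $\RR^d$. Let $\FF_0$ consist of
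the functions $\phi([x]_j)$. Let $\FF_1$ consist of the functions $\phi(F)$, where $F$ is a finite
sum of members of $\FF_0$. By collecting terms, $d$ summands are enough. For $\ell\ge1$ put
\[
\FF_{\ell+1}=\{\phi(F_1+\dots+F_s)\ :\ F_1,\dots,F_s\in\FF_\ell\}.
\]
Each class contains the constants and is closed under applying a non-decreasing function. Hence a
monotone network of depth $L$ and width at most $s$ computes a member of $\FF_L$. This remains
true if every edge carries its own non-decreasing function.

Only the order of the labels matters for our lower bounds. A \emph{pattern} is a finite set
$W\subset\RR^d$ on which every coordinate is injective, together with a linear order $\prec$
extending $\le$. Any labels increasing along $\prec$ make $W$ a monotone data set. A function $g$
\emph{sorts} $S\subseteq W$ if $g(w)<g(w')$ for all $w\prec w'$ in $S$. Define
\[
\alpha_\ell(W)=\max\big\{|S|/|W|\ :\ \text{some }g\in\FF_\ell\text{ sorts }S\subseteq W\big\}.
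\]
Our goal is to construct small patterns with $\alpha_L(W)<1$. Note that $\alpha_0$ and $\alpha_1$
do not depend on $s$.

An \emph{embedding} of a pattern $W$ in a pattern $Z$, possibly of another dimension, is a map
$\iota:W\to Z$ which preserves $\prec$, such that each coordinate of $\iota(w)$ is an increasing
function of a single coordinate of $w$. By induction on $\ell$, if $g\in\FF_\ell$ then
$g\circ\iota$ agrees on $W$ with a member of $\FF_\ell$. Thus
\begin{equation}\label{eq:embed}
\text{a member of $\FF_\ell$ sorts at most $\alpha_\ell(W)|W|$ points of $\iota(W)$.}
\end{equation}
In particular, $\alpha_\ell(W)$ depends only on $\prec$ and the orders given by the coordinates.

For patterns $U,V\subset\RR^d$, the \emph{product} $U\otimes V$ consists of the points
$u+\eps v$, identified with the pairs $(u,v)$. Here $\eps>0$ is small enough that each coordinate
orders the pairs lexicographically, and $\prec$ is lexicographic too. The product is again a
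pattern. We write $U^{\otimes k}$ for a product of $k$ copies of $U$. The next lemma is the usual
substitution argument of Ramsey theory.

\begin{lemma}\label{lem:prod}
$\alpha_\ell(U\otimes V)\le\alpha_\ell(U)\,\alpha_\ell(V)$.
\end{lemma}
\begin{proof}
Let a member of $\FF_\ell$ sort $S$. For any choice of points $v(u)\in V$, the map
$u\mapsto(u,v(u))$ is an embedding. So $S$ meets at most $\alpha_\ell(U)|U|$ of the
\emph{blocks} $\{u\}\times V$. Each map $v\mapsto(u,v)$ is also an embedding, so $S$ has at most
$\alpha_\ell(V)|V|$ points in each block.
\end{proof}

Both constructions start from the planar pattern
\[
H_0=\{(1,0)\prec(0,2)\prec(2,1)\},\qquad \alpha_0(H_0)=2/3 .
\]

\section{Removing one layer}
In this section we show that a pattern which is very hard for $\FF_\ell$ yields one which is
mildly hard for $\FF_{\ell+1}$. The following definition describes the points to be added.

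\begin{definition}[Ladders]
An \emph{$m$-ladder} over a pattern $W$ is a pattern $Z$ partitioned into \emph{rungs} $Z_w$,
$w\in W$. Each rung has at most $m$ points and contains two marked points $q_w,h_w$, possibly
equal, such that:
\begin{itemize}
\item $w\mapsto q_w$ is an embedding.
\item If $w\prec w'$, then $h_w\le h_{w'}$ and every point of $Z_w$ precedes every point of
$Z_{w'}$ under $\prec$.
\item $q_w$ and $h_w$ are joined by a path in $Z_w$ whose consecutive points are comparable
under $\le$.
\end{itemize}
\end{definition}

Suppose that a sum of monotone functions sorts many rungs. The chain of points $h_w$ serves as a
ruler for each summand. If no summand places any $q_w$ within the range of its ruler, we will see
that the values of the sum move geometrically away from a constant. The sum then behaves like its
dominant term.

\begin{lemma}\label{lem:dich}
Let $F=F_1+\dots+F_s$ with each $F_i$ monotone. Let $Z_1\prec\dots\prec Z_T$ be rungs of an
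$m$-ladder, with marked points $q_t,h_t$, and suppose that $F$ sorts their union. Then one of the
following holds.
\begin{enumerate}
\item[(a)] $F_i(h_1)<F_i(q_t)<F_i(h_T)$ for some $i$ and $t$.
\item[(b)] Some $F_i$ sorts at least $T/(16m^2s^3)$ of the points $q_1,\dots,q_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (a) fails. We may also assume $T>16m^2s^3$, since one point is always sorted. Let
$I_t$ be the smallest closed interval containing $F(Z_t)$, and let $\omega_t$ be its length. These
intervals are disjoint and appear in increasing order. If $z\le z'$ lie in $Z_t$, the differences
$F_i(z')-F_i(z)$ are non-negative and add up to at most $\omega_t$. Summing along a simple path
from $q_t$ to $h_t$ gives
\begin{equation}\label{eq:close}
\sum_{i=1}^s|F_i(q_t)-F_i(h_t)|\le m\omega_t .
\end{equation}

Let $\gamma_i(t)$ be the endpoint of $[F_i(h_1),F_i(h_T)]$ nearest to $F_i(h_t)$, taking the left
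one in case of a tie. As $F_i(h_t)$ is non-decreasing in $t$, each $\gamma_i$ changes at most
once. So all the $\gamma_i$ are constant on some interval $J\subseteq[T]$ with
$|J|\ge T/(s+1)\ge T/(2s)$. Subtracting a constant from each $F_i$, we may assume that they all
vanish on $J$.

Since (a) fails, $F_i(q_t)$ is at least as far from $F_i(h_t)$ as the nearest endpoint is. That
is, $|F_i(h_t)|\le|F_i(q_t)-F_i(h_t)|$ for $t\in J$. By \eqref{eq:close}, for all $t\in J$ and
all $i$,
\begin{equation}\label{eq:small}
|F(h_t)|\le m\omega_t\qquad\text{and}\qquad|F_i(q_t)|\le2m\omega_t .
\end{equation}

At most one $I_t$ contains $0$. Hence at least $(|J|-1)/2\ge T/(8s)$ of the intervals $I_t$,
$t\in J$, lie on the same side of $0$. Let $\eta\in\{1,-1\}$ be their sign. Keep only these rungs,
and renumber them consecutively by increasing distance $\delta_t$ of $I_t$ from $0$. This reverses
their order exactly when $\eta=-1$. By \eqref{eq:small} we have $\delta_t\le m\omega_t$, so
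\[
\delta_{t+1}>\delta_t+\omega_t\ge(1+1/m)\,\delta_t .
\]
Put $r=2m^2s$. For $t'\ge t+r$, Bernoulli's inequality and $\delta_{t+1}>\omega_t$ give
\[
\delta_{t'}\ge(1+1/m)^{r-1}\delta_{t+1}>2ms\,\omega_t .
\]

For every $t$ we have $\eta F(q_t)\ge\delta_t$, so some $i$ satisfies
$\eta F_i(q_t)\ge\delta_t/s$. The same $i$ works for at least $T/(8s^2)$ indices. Keep every
$r^{\mathrm{th}}$ of these, starting with the first. At least $T/(16m^2s^3)$ indices remain, and
any two of them, $t<t'$, satisfy
\[
\eta F_i(q_{t'})\ge\delta_{t'}/s>2m\omega_t\ge\eta F_i(q_t).
\]
For either sign, $F_i$ is strictly increasing on these points in their original order. This
is (b).
\end{proof}

The two outcomes are useful at different scales, so we apply the lemma to a product.

\begin{lemma}\label{lem:layer}
Let $Z\subset\RR^d$ be an $m$-ladder over $U\otimes U$. Let $\ell\ge0$, and if $\ell=0$ assume
$s\ge d$. Then
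\[
34\,m^2s^3\alpha_\ell(U)\le1\quad\Longrightarrow\quad\alpha_{\ell+1}(Z)\le1-\frac1{2m}.
\]
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_\ell(U)$. Suppose that $\phi(F)$ sorts $S\subseteq Z$, where
$F=F_1+\dots+F_s$ and $F_i\in\FF_\ell$. Then $F$ sorts $S$ too. Call a rung \emph{complete} if it
is contained in $S$. For each block $\{u\}\times U$ which has complete rungs, apply
Lemma~\ref{lem:dich} to those rungs.

If (b) holds for a block, then by \eqref{eq:embed} it has at most $16m^2s^3\alpha|U|$ complete rungs.

Now fix $i$, and consider the blocks in which (a) holds with this $i$. Each of them supplies points
$q^u=q_{(u,v(u))}$ and $h^u_-,h^u_+$ with $F_i(h^u_-)<F_i(q^u)<F_i(h^u_+)$. If $u\prec u'$, then
$h^u_+\le h^{u'}_-$, and so
\[
F_i(q^u)<F_i(h^u_+)\le F_i(h^{u'}_-)<F_i(q^{u'}).
\]
Thus $F_i$ sorts the points $q^u$. Choosing $v(u)$ arbitrarily in the other blocks, we see that
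they lie in an embedded copy of $U$. So there are at most $\alpha|U|$ such blocks for each $i$.

Altogether, at most $(16m^2s^3+s)\alpha|U|^2\le|U|^2/2$ rungs are complete. Therefore $S$ misses
at least $|U|^2/2$ points, while $|Z|\le m|U|^2$.
\end{proof}

\section{No fixed depth suffices in the plane}
We begin with the deep construction. We then build ladders without leaving the plane, and deduce
Theorems \ref{thm:plane} and \ref{thm:approx}.

\subsection{Deep interpolating networks are narrow}
\begin{proof}[Proof of Lemma \ref{lem:deep}]
Rescale so that the points lie in $[0,1]^2$, and put $r=\lceil n^{1/b}\rceil$. Let $g(x)<r^b$ be
the number of distinct labels smaller than the label of $x$. We compute
$g_j=\lfloor g/r^{b-j}\rfloor$ for $j=0,\dots,b$, starting from $g_0=0$.

Fix $j<b$. For an integer $a$, $i\in[r]$ and $t\in[0,1]$, let
\[
\theta_{a,i}(t)=-\min\{[x']_2:\ x'\text{ is a data point},\ [x']_1\le t,\ g_{j+1}(x')\ge ra+i\},
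\]
with $\min\emptyset=2$. This is a non-decreasing function of $t$ with values in $[-2,0]$. As
$g_{j+1}$ is monotone, a data point $x$ has $g_{j+1}(x)\ge ra+i$ exactly when
$\theta_{a,i}([x]_1)+[x]_2\ge0$. The rule $\phi_i(2a+t)=4a+\theta_{a,i}(t)$ extends to a
non-decreasing function on $\RR$. On the data,
\[
1+\Big\lfloor\tfrac14\big(\phi_i(2g_j(x)+[x]_1)+[x]_2\big)\Big\rfloor
=g_j(x)+\mathbf 1\big(g_{j+1}(x)\ge rg_j(x)+i\big),
\]
and summing over $i\in[r]$ gives $g_{j+1}(x)$. This step uses two hidden layers, each with $r$
neurons and two more to carry the inputs. One last hidden neuron maps $g_b=g$ to the label.
\end{proof}

\subsection{Shallow interpolating networks are wide}
In the plane, a rung will consist of the corners of a staircase separating the higher labels from
the lower ones. We therefore keep track of the number of corners. A \emph{quadrant} is a set
$Q(p)=\{x\in\RR^2:x\ge p\}$.

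\begin{definition}[Steps]
A planar pattern $w_1\prec\dots\prec w_n$ \emph{has $m$ steps} if there are sets
$R_1\supseteq\dots\supseteq R_n$, each a union of at most $m$ quadrants, such that $w_j\in R_t$
exactly when $j\ge t$. We put $R_{n+1}=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:steps}
If $U$ has $m$ steps and $V$ has $m'$ steps, then $U\otimes V$ has $m+m'$ steps, provided the
$\eps$ in its definition is small enough.
\end{lemma}
\begin{proof}
Let $R_t$ and $R'_j$ be the sets for $U$ and $V$. After a translation, $R'_1\subseteq Q(0)$. To
the point $u_t+\eps v_j$ assign the set
\[
R_{t,j}=R_{t+1}\cup(u_t+\eps R'_j).
\]
It lies between $R_{t+1}$ and $R_t$, so these sets are nested. Each $R_t$ is closed and upward
closed. Hence, for small $\eps$, the block of $u_t$ lies in $R_t\setminus R_{t+1}$ for every $t$.
It follows that $R_{t,j}$ contains all later blocks, misses all earlier ones, and contains
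$u_t+\eps v_i$ exactly when $i\ge j$.
\end{proof}

\begin{lemma}\label{lem:planarladder}
If $W$ has $m$ steps, then there is a planar $3m$-ladder over $W$ which has $4m$ steps.
\end{lemma}
\begin{proof}
We first move the staircases apart. Choose $\eps>0$ so small that, with $e=(\eps,\eps)$, each
$R_t-2ne$ contains the same points of $W$ as $R_t$. Put
\[
A_t=R_t-2(n-t)e,\qquad B_t=A_t-e,\qquad B_{n+1}=\emptyset .
\]
In the sequence $B_1,A_1,B_2,A_2,\dots$ each set lies in the interior of the previous one.

Let $p_1,\dots,p_r$, with $r\le m$, be the minimal points of $A_t$ from left to right. The rung
$Z_t$ consists of these points, the coordinatewise maxima $p_j\vee p_{j+1}$, the point $q_t=w_t$,
and the lowest point $h_t$ of $A_t$ on the diagonal $\{[x]_1=[x]_2\}$. It has at most
$2m+1\le3m$ points. Consecutive points of the sequence $p_1,\,p_1\vee p_2,\,p_2,\dots,p_r$ are
comparable, and each of $q_t,h_t$ dominates some $p_j$. This gives the required path. Also
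$h_t\le h_{t+1}$, because $A_{t+1}\subseteq A_t$.

The points of $Z_t$ other than $w_t$ lie on the boundary of $A_t$, and
$w_t\in A_t\setminus B_{t+1}$. So $Z_t$ lies in the open set
$\operatorname{int}(B_t)\setminus B_{t+1}$. Now apply $(a,b)\mapsto(a+\eta b,\,b+\eta a)$ to all
points of all rungs. For small $\eta>0$, this keeps each point in its open set and preserves
$\le$. It also preserves strict inequalities in each coordinate and makes both coordinates
injective. In particular, $w_t\mapsto q_t$ still preserves both coordinate orders.

Order the points first by rung, and then by first coordinate. To $z\in Z_t$ assign the set
\[
B_{t+1}\cup\bigcup\{Q(z'):z'\in Z_t,\ z'\succeq z\}.
\]
It is a union of at most $4m$ quadrants and lies between $B_{t+1}$ and $B_t$. These sets are
nested, and the set of $z$ contains exactly the points $z'\succeq z$. As the sets are upward
closed, $\prec$ extends $\le$. So the rungs form a pattern with $4m$ steps, which is a $3m$-ladder
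over $W$.
\end{proof}

Call a planar pattern $H$ \emph{$(\ell,m)$-hard} if it has $m$ steps, $\log|H|\le m$, and
$\alpha_\ell(H)\le1-1/m$. The pattern $H_0$ is $(0,3)$-hard.

\begin{claim}\label{cl:step}
Let $s\ge2$ and $k\ge1$ be integers, and put $m'=12km^2$. If there is an $(\ell,m)$-hard pattern
and $9(m')^2s^3\le \exp(k)$, then there is an $(\ell+1,m')$-hard pattern.
\end{claim}
\begin{proof}
Let $H$ be $(\ell,m)$-hard, and put $U=H^{\otimes km}$ and $\mu=2km^2=m'/6$. By
Lemma~\ref{lem:prod}, $\alpha_\ell(U)\le\exp(-k)$. The pattern $U\otimes U$ has at most
$\exp(\mu)$ points, and by Lemma~\ref{lem:steps} it has $\mu$ steps. Lemma~\ref{lem:planarladder}
gives a $3\mu$-ladder $Z$ over it, with $4\mu$ steps and $\log|Z|\le\mu+\log(3\mu)\le m'$. Since
$34(3\mu)^2\le9(m')^2$, Lemma~\ref{lem:layer} applies and yields $\alpha_{\ell+1}(Z)\le1-1/m'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
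Apply Claim~\ref{cl:step} to $H_0$, with $s=2$ and $k$ a large absolute constant. We get a
$(1,m_1)$-hard pattern, where $m_1$ is an absolute constant. It is $(1,m_1)$-hard for every $s$,
because $\alpha_1$ does not depend on $s$.

Now let $k$ be large, and put $s=\lfloor\exp(k/4)\rfloor$ and $m_{\ell+1}=12km_\ell^2$ for
$\ell\ge1$. Then
\[
m_L=\frac{(12km_1)^{2^{L-1}}}{12k}=O_L\big(k^{1/\beta_L}\big),
\]
so $9m_L^2s^3\le\exp(k)$ when $k$ is large in terms of $L$. Applying the claim $L-1$ more times
gives an $(L,m_L)$-hard pattern. It has at most $\exp(m_L)$ points, and no monotone network of
depth $L$ and width $s$ sorts it. Take the largest $k$ with $m_L\le\log n$, and label the points
by their ranks.
\end{proof}

\subsection{Approximation}
\begin{proof}[Proof of Theorem \ref{thm:approx}]
For each $L\ge2$ and each $j$ which is large in terms of $L$, let $W_{L,j}$ be the pattern just
constructed for $n=2^j$. List these patterns in a sequence and allot them consecutive intervals
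$[a,a+\lambda]\subseteq[0,1]$, where $\lambda=2^{-L-j}$. Suppose that $W_{L,j}$ has $\nu$ points.
If a point has ranks $r_1,r_2\in[\nu]$ in the two coordinates and rank $r$ under $\prec$, move it
to the following location and label it as follows:
\[
w=\Big(a+\frac{\lambda r_1}{2\nu},\ a+\frac{\lambda r_2}{2\nu}\Big),\qquad
y(w)=\frac a2+\frac{\lambda r}{2\nu^2}.
\]

Put $D(w',w)=\max(0,[w'-w]_1,[w'-w]_2)$. We check that $y(w')-y(w)\le D(w',w)$ for all such
points. We may assume $y(w')>y(w)$. If both points come from one pattern, then $w'\not\le w$, and
$D(w',w)\ge\lambda/(2\nu)\ge y(w')-y(w)$. Otherwise $w'$ comes from a later pattern, with
parameters $a'\ge a+\lambda$, $\lambda'$ and $\nu'$, and
\[
[w'-w]_1\ge\frac{a'-a}2+\frac{\lambda'}{2\nu'}\ge y(w')-y(w).
\]
Hence $f(x)=\sup_w\,(y(w)-D(w,x))$ agrees with all the labels. It is monotone and $1$-Lipschitz.

The labels in $W_{L,j}$ are at least $2^{-L-3j-1}$ apart. So a network with error
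$\eps<2^{-L-3j-2}$ sorts the copy of $W_{L,j}$. Taking the largest such $j$ proves the lower bound.

For the upper bound we argue as in \cite{MR}. Apply Lemma~\ref{lem:deep} to the values of $f$ on a
grid of mesh $1/\lceil2/\eps\rceil$. On each cell, both $f$ and the network lie between the values
of $f$ at the lowest and highest corners, and these differ by at most $\eps$.
\end{proof}

\section{A separation between consecutive depths}
An extra coordinate allows rungs of only three points. This makes the recursion cheaper, and each
of its steps can be undone by a single neuron.

\subsection{A ladder with short rungs}
Let $W=\{w_1\prec\dots\prec w_n\}\subset\RR^d$. We define a pattern $M(W)\subset\RR^{d+1}$ on
points $p_t,q_t,h_t$, $t\in[n]$, by specifying its orders. The \emph{lift} of a linear order on $W$
is obtained by replacing each $w_t$ with $p_t,q_t$, in this order, and then appending
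$h_1,\dots,h_n$. Let $\pi(t)$ be the rank of $w_t$ in the first coordinate, and define two
injective functions:
\[
\begin{array}{c|ccc}
 & p_t & q_t & h_t\\ \hline
A & 3t-2 & 3t-1 & 3n+t\\
B & 3t-2 & 3n+\pi(t) & 3t
\end{array}
\]
The first $d$ coordinate orders of $M(W)$ are the lifts of those of $W$. The last is induced by
$B$, and $\prec$ is induced by $\min(A,B)$. Explicitly, $p_1\prec q_1\prec h_1\prec p_2\prec\cdots$.

The function $A$ induces the lift of the order $\prec$ of $W$, and is therefore monotone on
$M(W)$. So is $B$, and hence $M(W)$ is a pattern. We have $q_t\ge p_t\le h_t\le h_{t+1}$, and
$w_t\mapsto q_t$ is an embedding. Thus $M(W)$ is a $3$-ladder over $W$.

For an integer $k\ge1$ define patterns $G_\ell\subset\RR^{\ell+2}$ by
\[
G_1=M\big(H_0^{\otimes46}\big),\qquad G_{\ell+1}=M\big(G_\ell^{\otimes2k}\big).
\]
Since $|G_{\ell+1}|=3|G_\ell|^{2k}$, we have $\log|G_L|=\Theta_L(k^{L-1})$.

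\begin{lemma}\label{lem:G}
If $306s^3\le(6/5)^k$, then $\alpha_\ell(G_\ell)\le5/6$ for all $\ell\ge1$.
\end{lemma}
\begin{proof}
We use Lemmas \ref{lem:prod} and \ref{lem:layer} with $m=3$, so that $34m^2=306$. For $G_1$ we may
take $s=3$ and $U=H_0^{\otimes23}$, as $306\cdot27\cdot(2/3)^{23}<1$. For the inductive step take
$U=G_\ell^{\otimes k}$, which has $\alpha_\ell(U)\le(5/6)^k$.
\end{proof}

\subsection{Computing with orders}
Call a linear order $\lhd$ on a finite set a \emph{sum} of the orders $\lhd_1,\dots,\lhd_r$ if
there are real functions $a_i$ inducing $\lhd_i$ such that $a_1+\dots+a_r$ induces $\lhd$. A
function which induces a linear order is understood to be injective.

\begin{lemma}\label{lem:orders}
\begin{enumerate}
\item[(i)] Suppose that $\lhd$ is a sum of $\lhd_1,\dots,\lhd_r$ on $U$, and $\lhd'$ is a sum of
$\lhd'_1,\dots,\lhd'_r$ on $V$. Then the lexicographic product of $\lhd$ and $\lhd'$ is a sum of
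the lexicographic products of $\lhd_i$ and $\lhd'_i$, $i\in[r]$.
\item[(ii)] The lift of a sum is a sum of the lifts.
\item[(iii)] Let $a_1,\dots,a_r$ be injective functions on a finite set. For all large $\rho$ there
are functions $b_i$, with $b_i$ inducing the same order as $a_i$, such that
$b_1+\dots+b_r=-\rho^{-\min_ia_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use the functions $a_i(u)+\eps a'_i(v)$ with small $\eps$. For (ii), replace each function
$a$ by
\begin{equation}\label{eq:lift}
\hat a(p_t)=a(w_t),\qquad\hat a(q_t)=a(w_t)+\eps,\qquad\hat a(h_t)=K+t,
\end{equation}
with $\eps$ small and $K$ large.

For (iii), put $b_i(x)=-\lambda_i(x)\rho^{-a_i(x)}$. Take $\lambda_i(x)=1$ if $i$ does not attain
the minimum at $x$. Give the indices which attain it a common coefficient, chosen to make the
identity hold. This coefficient is at most $1$, and as $\rho\to\infty$ it tends to the reciprocal
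of the number of these indices. So for large $\rho$ all the coefficients lie in $[\frac1{2r},1]$,
and $b_i$ induces the same order as $a_i$.
\end{proof}

Let $<_j$ denote the order given by the $j^{\mathrm{th}}$ coordinate. A \emph{comb} on a pattern in
$\RR^d$ is a sequence of linear orders $\lhd_1,\dots,\lhd_d$ in which $\lhd_1$ is $<_1$, each later
$\lhd_j$ is a sum of $\lhd_{j-1}$ and $<_j$, and $\lhd_d$ is $\prec$.

The pattern $H_0$ has a comb, since $[x]_1+[x]_2$ sorts it. By (i), combs pass to products. Given a
comb on $W$, we obtain one on $M(W)$ by lifting its orders and appending $\prec$. Indeed, (ii)
handles the lifted orders, and (iii), applied to $A$ and $B$, handles the last step. This equips
every $G_\ell$ with a comb.

\subsection{Proving the separation}
\begin{proof}[Proof of Theorem \ref{thm:hier}]
Take the largest $k$ with $|G_L|\le n$, so that $k=\Theta_L((\log n)^{1/(L-1)})$. Let $A',B'$ be
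the two functions in the definition of $G_L$, and label $G_L$ by $y=-\rho^{-\min(A',B')}$. Here
$\rho$ is large enough for both uses of Lemma~\ref{lem:orders}(iii) below. The first assertion
follows from Lemma~\ref{lem:G}, however the coordinate orders are realized.

For the second, put $d=L+2$ and let $\lhd_1,\dots,\lhd_d$ be the comb of $G_L$. For $2\le j\le d$
choose $a_j$ and $b_j$ inducing $\lhd_{j-1}$ and $<_j$, such that $g_j=a_j+b_j$ induces $\lhd_j$.
By (iii) we can arrange $g_d=y$. Realize $G_L$ with the coordinates $(a_2,b_2,b_3,\dots,b_d)$.
Since $a_{j+1}$ and $g_j$ induce the same order, $a_{j+1}=\sigma_{j-1}(g_j)$ for an increasing
piecewise linear function $\sigma_{j-1}$. Thus
\[
g_2=[x]_1+[x]_2,\qquad g_{j+1}=\sigma_{j-1}(g_j)+[x]_{j+1},
\]
which is \eqref{eq:comb}. Hidden layer $\ell$ contains the neuron $\sigma_\ell(g_{\ell+1})$ and
$L+1-\ell$ identity neurons carrying the unused inputs.

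For the third assertion we merge the top two minima by distributivity. Let $A,B$ be the functions
in the definition of $G_{L-1}$. On that pattern, $A$ induces $\lhd_L$ and $B$ induces $<_{L+1}$.
Giving tiny weights to the unwanted summands shows that each of these is a sum of the three orders
\begin{equation}\label{eq:three}
\lhd_{L-1},\qquad<_L,\qquad<_{L+1}.
\end{equation}
Let $V=G_{L-1}^{\otimes2k}$ and let $\theta>0$ be small. For each $E\in\{A,B\}^{2k}$ define on $V$
\[
y_E(v_1,\dots,v_{2k})=\sum_{i=1}^{2k}\theta^iE_i(v_i).
\]
Then $\min_Ey_E=\sum_i\theta^i\min(A,B)(v_i)$ induces $\prec$ on $V$. Lift all the $y_E$ to
$G_L=M(V)$ by \eqref{eq:lift}, with the same $\eps$ and $K$. By (i) and (ii), each $\hat y_E$
induces a sum of the three orders \eqref{eq:three} of $G_L$. Moreover, $\min_E\hat y_E$ induces the
lift of $\prec$, as does $A'$. So $A'=\min_E\phi(\hat y_E)$ for some strictly increasing $\phi$.

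It follows that $\min(A',B')$ is the minimum of the $4^k+1$ injective functions $\phi(\hat y_E)$
and $B'$. By (iii), there are increasing functions such that, on the data,
\[
y=\phi_0([x]_{L+2})+\sum_E\phi_E\Big(\phi_{E,1}(g_{L-1})+\phi_{E,2}([x]_L)+\phi_{E,3}([x]_{L+1})\Big).
\]
In the network for \eqref{eq:comb}, $g_{L-1}$ is the input of a neuron in hidden layer $L-2\ge1$.
Keep the layers below it. Place the neurons $\phi_{E,i}$ in layer $L-2$, together with one
carrying $[x]_{L+2}$, and place $\phi_0$ and the $\phi_E$ in layer $L-1$. The result is an
interpolating monotone network of depth $L$ and width at most $3\cdot4^k+L+1$.
\end{proof}

\section{Conclusion}
Four layers make monotone networks universal, but no fixed number of layers makes them efficient
in the number of neurons, even with two inputs and freely chosen activations. For every $L\ge3$,
one layer beyond depth $L$ can reduce a superpolylogarithmic size to a constant in dimension $L+2$.

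We have not determined the worst-case size at a given depth. Theorem~\ref{thm:hier} is tight for
its own data, but other data may be harder. In the plane, the answer lies between
$\exp(\Omega_L((\log n)^{\beta_L}))$ and $n^{O(1/L)}$, and we do not know whether some fixed depth
achieves size $n^{o(1)}$. It would also be interesting to separate all consecutive depths in a
single dimension.

\end{document}
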